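# Limiting Distribution of Nonparametric Relative Entropy with Growing Lag Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the null distribution of the leave-one-out kernel estimator of the relative entropy (RlEn) between an observation and its $m$ predecessors. Li, Zhang, Winter and Burnley stated a limit theorem for bounded $m$, with a limiting variance that tends to zero. We prove a non-degenerate normal approximation with Wasserstein error at most $C^m\{h^{(m+1)/2}+(nh^{m+1})^{-1/2}\}$, where $n$ is the number of lagged vectors and $h$ is the bandwidth. The marginal density need only be continuous and positive. For fixed $m$, the conditions $h\to0$ and $nh^{m+1}\to\infty$ suffice. The lag order may also grow like $\log n$, and this order cannot be improved. We find that the Jackknife boundary kernel adds a term to the variance, which changes the convergence rate once $nh^{m+3}\to\infty$. Finally, we give an asymptotically standard normal statistic computed from the data alone.

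**Keywords:** Relative entropy; Serial independence; Growing lag order; Boundary kernel; Normal approximation.

## 1 Introduction

The complexity of a physiological signal is often measured by how much its recent past reveals about its next value. To detect muscle fatigue, Li, Zhang, Winter and Burnley (2024) summarise each segment of an intermittent time series by a kernel estimate $\hat{\mathfrak E}$ of this information. Deciding whether a segment has any serial dependence then requires the distribution of $\hat{\mathfrak E}$ for independent observations.

Robinson (1991) constructed an entropy test of serial independence by sample splitting. Hong and White (2005) avoided splitting for pairs $(X_t,X_{t-j})$ by expanding the statistic into degenerate $U$-statistics. For finite alphabets, Rukhin (2000) found the null law of the related approximate entropy. For $m+1$ consecutive continuous variables, the closest result we know is Theorem 3.1 of Li et al. (2024):
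$$
\sqrt n\,h^{(m+1)/2}\,[2\hat{\mathfrak E}+d_0+d_1]\xrightarrow{d}N(0,\sigma_*^2), \tag{1}
$$
where $d_0=O(n^{-1}h^{-m-1})$ and $d_1=O(n^{-1})$. Their $\sigma_*^2$ is of order $1/n$, so (1) as written says only that the left side tends to zero. They assume that $m$ is bounded, and leave open the case of a growing lag order, suggesting $O(\log\log n)$.

In this article we obtain the non-degenerate limit and allow lag orders of order $\log n$. Table 1 compares the two theorems.

**Table 1.** Null theory of $\hat{\mathfrak E}$.

| | Li et al. (2024) | This article |
|---|---|---|
| Lag order | bounded | up to a constant times $\log n$ |
| Positive marginal density | Lipschitz second derivative | continuous |
| Bandwidth, fixed $m$ | $nh^{m+1}/\sqrt{\log n}\to\infty$, $nh^{m+13}\to0$ | $nh^{m+1}\to\infty$, $h\to0$ |
| Limit | degenerate | $N(0,1)$, with an error bound |

Dividing (1) by $\sigma_*$ does not repair it. With the Jackknife kernel, vectors having two coordinates near the ends of the support contribute a variance of order $nh^2$ to $n\hat{\mathfrak E}$. When $nh^{m+3}\to\infty$, this exceeds the variance of the degenerate $U$-statistic, and the rescaled statistic is not tight under any deterministic centring. This already happens for $m=1$.

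Section 2 defines the estimator and the kernels. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Methodology

Let $X_1,\dots,X_N$ take values in $[0,1]$. Put $n=N-m$ and $d=m+1$, and call $Z_i=(X_i,\dots,X_{i+m})$, $1\le i\le n$, the $i$th *window*.

Let $K$ be a kernel, let $k_\rho$, $0\le\rho<1$, be its boundary versions, and set $k_\rho=K$ for $\rho\ge1$. Define
$$
K_h(x,y)=h^{-1}k_{x/h}\Big(\frac{x-y}h\Big)\quad (x\le\tfrac12),\qquad K_h(x,y)=K_h(1-x,1-y)\quad(x>\tfrac12).
$$

**Assumption 2.1.**

(a) $K$ is a symmetric probability density supported on $[-1,1]$. The map $(\rho,u)\mapsto k_\rho(u)$ is bounded and measurable. For $\rho<1$, $k_\rho$ vanishes outside $[\rho-2,\rho]$ and integrates to one. It may take negative values.

(b) There are $C<\infty$ and $\theta\in(0,1]$ such that the set $\{u:k_\rho(u)\ne0,\ |k_\rho(u)-c|\le\epsilon\}$ has Lebesgue measure at most $C\epsilon^\theta$, for all $\rho\geq 0$, $c\in\mathbb R$ and $\epsilon>0$.

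Li et al. use the Jackknife kernel of John (1984). Write $\omega_l(\rho)=\int_{-1}^\rho u^lK(u)\,du$, $R_1=\omega_1/\omega_0$ and $\alpha=2-\rho$. On $[-\alpha,\rho]$ this kernel is
$$
k_\rho(u)=\frac{1+\beta}{\omega_0(\rho)}K(u)-\frac{\beta}{\alpha\,\omega_0(\rho/\alpha)}K(u/\alpha),\qquad
\beta=\frac{R_1(\rho)}{\alpha R_1(\rho/\alpha)-R_1(\rho)}. \tag{2}
$$

A boundary kernel integrates to one in its second argument, but need not do so in its first. We measure the discrepancy by
$$
\chi(s)=\int_0^\infty k_\rho(\rho-s)\,d\rho,\qquad \gamma=\int_0^2\{\chi(s)-1\}^2\,ds .
$$
Note that $\chi(s)=1$ for $s>2$.

**Lemma 2.1.** *Suppose the density $K$ equals $P(|u|)$ on $[-1,1]$, where $P$ is a nonconstant polynomial that is nonincreasing on $[0,1]$. Then the Jackknife kernel (2) satisfies Assumption 2.1, and*
$$
\gamma\ge\frac3{32}\Big(\int u^2K(u)\,du\Big)^2>0 .
$$

The lemma covers the triangular, Epanechnikov, quartic, triweight and tricube kernels. Its proof is in Appendix A.

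Let $I_0=\{0,\dots,m\}$, $I_1=\{0,\dots,m-1\}$ and $I_2=\{m\}$. The letter $I$ always denotes one of these three sets. The leave-one-out density estimators and the RlEn estimator are
$$
\hat f_i^{I}=\frac1{n-1}\sum_{j\ne i}\prod_{k\in I}K_h(X_{i+k},X_{j+k}),\qquad
\hat{\mathfrak E}=\frac1n\sum_{i\in S(m)}\log\frac{\hat f_i^{I_0}}{\hat f_i^{I_1}\hat f_i^{I_2}}, \tag{3}
$$
where $S(m)$ is the set of $i$ for which all three estimates are positive. This is the estimator of Li et al., without modification. We write $\bar{\mathfrak E}$ for its average over all $N!$ reorderings of the observations.

## 3 Theory

We take the null hypothesis to mean that the observations are i.i.d., as Li et al. do in their proofs (see their Lemmas E.1 and E.2).

**Assumption 3.1.** The $X_t$ are i.i.d. with a density $p$ that is continuous and positive on $[0,1]$.

Like Hong and White (2005), we expand the logarithm to second order. We expand around the smoothed density $\bar p(x)=\mathbb EK_h(x,X_1)$. Put
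$$
w(x,y)=\frac{K_h(x,y)}{\bar p(x)},\qquad \xi_i^I=\frac{\hat f^I_i}{\prod_{k\in I}\bar p(X_{i+k})}-1,
$$
and let $e_{I_0}=1$, $e_{I_1}=e_{I_2}=-1$. The factors $\bar p$ cancel exactly in (3), so
$$
T:=n\hat{\mathfrak E}=\sum_{i=1}^n\mathbf 1\{\xi_i^I>-1\text{ for all }I\}\sum_Ie_I\log(1+\xi_i^I). \tag{4}
$$
This cancellation is why no derivatives of $p$ are needed.

Define the kernel constants
$$
\kappa=\int_{\mathbb R} K^2,\quad \tau_1=\int_{\mathbb R}(K*K)^2,\quad\tau_2=\int_{\mathbb R} K\cdot(K*K),\quad V_d=4\kappa^d-4\tau_2^d+\tau_1^d .
$$
Let $q(y)=\mathbb Ew(X_1,y)$, $v=\operatorname{Var}q(X_1)$ and $a=\mathbb Ew(X_1,X_2)^2$. Set
$$
s_n^2=\tfrac12V_d\,h^{-d}+nv\{(1+v)^m-1\},\qquad \varepsilon_h=h+\sup_{|x-y|\le h}|p(x)-p(y)| .
$$
We write $d_W$ for the Wasserstein-1 distance.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1 there is a constant $C_*$, depending only on the kernel and $p$, with the following property. For all $n,m\ge1$ and $h>0$ such that*
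$$
\Delta:=C_*^m\big\{h^{(m+1)/2}+(nh^{m+1})^{-1/2}\big\}\le1,
$$
*the variance of $\hat{\mathfrak E}$ is finite and positive, and:*

*(a)* $\displaystyle d_W\Big(\frac{\hat{\mathfrak E}-\mathbb E\hat{\mathfrak E}}{(\operatorname{Var}\hat{\mathfrak E})^{1/2}},\,N(0,1)\Big)\le\Delta$;

*(b) if $m^3\varepsilon_h\le1$, then* $\big|n^2\operatorname{Var}(\hat{\mathfrak E})/s_n^2-1\big|\le C_*m^3\varepsilon_h+\Delta$;

*(c)* $\mathbb E(\bar{\mathfrak E}-\mathbb E\hat{\mathfrak E})^2\le\Delta^2\operatorname{Var}\hat{\mathfrak E}$;

*(d)* $\big|2n\,\mathbb E\hat{\mathfrak E}+(a^m-1)(a-1)\big|\le C_*^m\,(1+n^{-1}h^{-2d})$.

The proof is in Appendices B and C. It uses two lemmas on $U$-statistics from Appendix D.

**Range of the lag order.** We have $\Delta\le(C_*^2h)^{d/2}+\{n(h/C_*^2)^d\}^{-1/2}$. Part (a) therefore gives asymptotic normality in each of the following cases:

- $m$ is fixed, $h\to0$ and $nh^{m+1}\to\infty$;
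- $h\to0$ and $m+1\le(1-\epsilon)\log n/\log(1/h)$ for some fixed $\epsilon>0$;
- $h<C_*^{-2}$ is fixed, $m\to\infty$ and $m\le c\log n$, with $c<1/\log(C_*^2/h)$.

The order of these bounds on $m$ is optimal. Integrating out the latest observation repeatedly shows that two distinct windows agree to within $2h$ in every coordinate with probability at most $(4h\|p\|_\infty)^d$. Hence
$$
\mathbb P(\hat{\mathfrak E}\ne0)\le n^2(4h\|p\|_\infty)^{m+1}.
$$
This tends to zero if $h\to0$ and $m+1\ge(2+\epsilon)\log n/\log(1/h)$. It also tends to zero if $4h\|p\|_\infty\le e^{-1}$ and $m\ge3\log n$. In those cases no normalisation gives a non-degenerate limit.

For the Jackknife kernel the variance can be made explicit and estimated. Put $\gamma_p=\gamma\{p(0)+p(1)\}$ and
$$
q_0(y)=\int_0^1K_h(x,y)\,dx,\qquad \hat v=\frac1N\sum_{t=1}^N\{q_0(X_t)-1\}^2,\qquad \hat s_n^2=\tfrac12V_dh^{-d}+nm\hat v^2 .
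$$

**Corollary 3.2.** *Take the kernel of Lemma 2.1, and let Assumption 3.1 hold with $p$ Lipschitz. If $m^3h\to0$ and $n(h/C_*^2)^{m+1}\to\infty$, then*
$$
n^2\operatorname{Var}\hat{\mathfrak E}\sim\tfrac12V_dh^{-d}+nmh^2\gamma_p^2,\qquad \frac{n(\hat{\mathfrak E}-\bar{\mathfrak E})}{\hat s_n}\xrightarrow{d}N(0,1).
$$
*For fixed $m$ the conditions reduce to $h\to0$ and $nh^{m+1}\to\infty$, and there are two regimes:*

*(i) if $nh^{m+3}\to c\in[0,\infty)$, then* $nh^{(m+1)/2}(\hat{\mathfrak E}-\mathbb E\hat{\mathfrak E})\xrightarrow{d}N(0,\tfrac12V_d+cm\gamma_p^2)$;

*(ii) if $nh^{m+3}\to\infty$, then* $\sqrt n\,h^{-1}(\hat{\mathfrak E}-\mathbb E\hat{\mathfrak E})\xrightarrow{d}N(0,m\gamma_p^2)$.

In practice $\bar{\mathfrak E}$ can be replaced by an average over $B\to\infty$ independent random reorderings. This adds a mean square error of at most $\operatorname{Var}(\hat{\mathfrak E})/B$. Permutation calibration of information statistics is a familiar device; see Berrett and Samworth (2019).

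**Comparison with earlier results.** For fixed $m$, parts (b) and (d) show that the left side of (1) tends to zero in mean square. They therefore recover (1) as written.

The boundary term is absent from Li et al. because of their Lemma D.6, which refers to Appendix A of Hong and White (2005). That lemma uses the fact that $q_0(y)=1$ eventually, for each fixed $y\in(0,1)$. However, this is not uniform in $y$, and the sample has on the order of $nh$ points where $q_0\ne1$. For $m=1$, regime (i) has the normalisation $nh$ of Hong and White. Regime (ii) shows that it cannot be retained for the kernel (2) when $nh^4\to\infty$.

## 4 Discussion

We have obtained the null distribution of the RlEn estimator with an error bound, for lag orders up to the optimal order $\log n$. We have also identified the effect of boundary correction on its variance.

The results concern i.i.d. observations and deterministic $m$ and $h$. Dependent series and data-driven tuning are not treated. The explicit variance formula requires $m^3\varepsilon_h\to0$, although the normal approximation does not. We do not claim that the error bound $\Delta$ is sharp.

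Assumption 2.1 is stronger than the kernel assumption stated by Li et al., which does not even ensure $\kappa<\infty$. Its part (b) excludes the uniform kernel, and serves only to control the logarithm near zero. Remark C.2 removes it at the cost of a factor $\log n$ in the bandwidth condition.

## References

Berrett, T. B. and Samworth, R. J. (2019). Nonparametric independence testing via mutual information. *Biometrika* 106, 547–566.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36, 1584–1610.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Döbler, C. and Peccati, G. (2019). Quantitative CLTs for symmetric $U$-statistics using contractions. *Electron. J. Probab.* 24.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

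Hong, Y. and White, H. (2005). Asymptotic distribution theory for nonparametric entropy measures of serial dependence. *Econometrica* 73, 837–901.

John, R. [Rice, J.] (1984). Boundary modification for kernel regression. *Comm. Statist. Theory Methods* 13, 893–900.

Li, J., Zhang, J., Winter, S. L. and Burnley, M. (2024). Modelling loss of complexity in intermittent time series and its application. arXiv:2411.14635.

Robinson, P. M. (1991). Consistent nonparametric entropy-based testing. *Rev. Econom. Stud.* 58, 437–453.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 273–303.

Rukhin, A. L. (2000). Approximate entropy for testing randomness. *J. Appl. Probab.* 37, 88–100.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14, 753–758.

## Appendix A. Properties of the Jackknife Kernel

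*Proof of Lemma 2.1.* The function $-R_1$ is positive and decreasing on $[0,1)$, so $\beta$ is positive and continuous there. If $P$ has a zero of order $j\ge0$ at $1$, then $-R_1(\rho)\sim c(1-\rho)^{j+1}$ as $\rho\uparrow1$. Since $1-\rho/\alpha\sim2(1-\rho)$, we get $\beta\to1/(2^{j+1}-1)$. Thus $\beta$ is bounded away from zero and infinity. Direct integration gives $\int k_\rho=1$ and $\int uk_\rho(u)\,du=0$. This proves Assumption 2.1(a).

Write (2) as $c_1K(u)-c_2K(u/\alpha)$. On $[0,1]$, $\omega_0$ is concave with values in $[\frac12,1]$, so $\alpha\omega_0(\rho/\alpha)\ge\omega_0(\rho)$. Hence $\beta/2\le c_2\le c_1-1$.

Let $D=\deg P$. On each of $(-\alpha,-1)$, $(-1,0)$ and $(0,\rho)$, $k_\rho$ is a polynomial of degree $D$. Up to sign, its leading coefficient is that of $P$ multiplied by $c_2\alpha^{-D}$ or by $c_1-c_2\alpha^{-D}$. It is therefore bounded away from zero. By factorisation, $|k_\rho(u)-c|\le\epsilon$ forces $u$ to lie within $C\epsilon^{1/D}$ of one of $D$ complex roots. The same argument applies to $K$. This proves Assumption 2.1(b) with $\theta=1/D$.

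For the bound on $\gamma$, let $U$ have density $K$. Since $\int uk_\rho(u)\,du=0$,
$$
\int_0^3\int_0^\infty s\,k_\rho(\rho-s)\,ds\,d\rho=\int_0^3\rho\,d\rho=\frac92 .
$$
On the other hand, $\int_0^3k_\rho(\rho-s)\,d\rho=\chi(s)-1+\mathbb P(s+U\le3)$. By Fubini's theorem, the same double integral equals $\int_0^2s\{\chi(s)-1\}\,ds+\frac12\mathbb E(3-U)^2$. Therefore
$$
\int_0^2s\{\chi(s)-1\}\,ds=-\tfrac12\mathbb EU^2 .
$$
The Cauchy–Schwarz inequality and $\int_0^2s^2ds=8/3$ give the bound. ∎

## Appendix B. Quadratic Approximation of the Estimator

Constants $C$ depend only on the kernel, on $p$, and on fixed moment orders. **We write $A\lesssim B$ for $A\le C^dB$**, so powers of $d$ are absorbed. Constants in $O(\cdot)$ do not depend on $d$. Put
$$
\lambda=nh^d,\qquad\lambda_I=nh^{|I|}\ge\lambda,\qquad\delta=h^{d/2}+\lambda^{-1/2}.
$$
The condition $\Delta\le1$ gives $h\le1/C_*$ and $\lambda\ge C_*^d$. We may thus assume that $h$ is below any fixed constant and that $\lambda\ge C_0^d$ for any fixed $C_0$. In particular $N\le2n$. The constant $C_*$ is chosen last.

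Two indices are *far* if they differ by more than $m$. We use $X$ and $Z$ for a generic observation and a generic window. A function of several arguments is *canonical* if its expectation over any one argument vanishes. The norm $\|\cdot\|_k$ is that of $L^k$, and $\|\cdot\|=\|\cdot\|_2$. Norms of kernels are taken with independent arguments.

Let $w_2(x,y)=\mathbb E\,w(X,x)w(X,y)$. Since $\bar p=p+O(\varepsilon_h)$ is bounded below,
$$
\begin{gathered}
|w(x,y)|+|w_2(x,y)|\le Ch^{-1}\mathbf 1\{|x-y|\le4h\},\qquad |q|\le C,\\
\mathbb Ew(x,X)=1,\qquad\mathbb Ew(X,y)=\mathbb Ew_2(X,y)=q(y),\qquad\mathbb Eq(X)=1 .
\end{gathered}\tag{5}
$$
For $z=(z_0,\dots,z_m)$ define
$$
W_I(z,z')=\prod_{k\in I}w(z_k,z_k'),\qquad U_I(z,z')=\prod_{k\in I}w_2(z_k,z'_k),\qquad Q_I(z)=\prod_{k\in I}q(z_k).
$$
Write $z\sim_Iz'$ if $|z_k-z_k'|\le4h$ for all $k\in I$. For every $z$ and all $i\ne j$,
$$
\mathbb P(Z\sim_Iz)\lesssim h^{|I|},\qquad\mathbb P(Z_i\sim_IZ_j)\lesssim h^{|I|}. \tag{6}
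$$
The second bound holds for overlapping windows too: integrate out $X_{\max(i,j)+k}$, $k\in I$, in decreasing order of $k$.

For centred $m$-dependent variables $Y_j$ and $k\ge2$, Rosenthal's (1970) inequality applied to each residue class modulo $d$ gives
$$
\mathbb E\Big|\sum_jY_j\Big|^k\le C_kd^k\Big\{\Big(\sum_j\mathbb EY_j^2\Big)^{k/2}+\sum_j\mathbb E|Y_j|^k\Big\}. \tag{7}
$$

We suppress the superscript $I$ when it is fixed. Put $A_{ij}=\{W_I(Z_i,Z_j)-1\}/(n-1)$, so that $\xi_i=\sum_{j\ne i}A_{ij}$. Split $\xi_i=\eta_i+\nu_i$, where $\eta_i$ is the sum over $j$ far from $i$. Then
$$
|A_{ij}|\lesssim\lambda_I^{-1}\mathbf 1\{Z_i\sim_IZ_j\}+n^{-1},\qquad|\nu_i|\lesssim\lambda_I^{-1},\qquad\mathbb E|\nu_i|\lesssim n^{-1}. \tag{8}
$$

**Lemma B.1.** *Let $\zeta(x)=\mathbf 1\{|x|>\frac12\}\big(1+|\log(1+x)|\,\mathbf 1\{x>-1\}\big)$. For each fixed $k\geq2$,*
$$
\|\xi_i\|_k+\|\eta_i\|_k\lesssim\lambda_I^{-1/2},\qquad\Big\|\sum_{j\ne i}|A_{ij}|\Big\|_k\lesssim1,\qquad\|\zeta(\xi_i)\|_{16}\lesssim\lambda_I^{-2}.
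$$

*Proof.* Given $Z_i$, the $A_{ij}$ with $j$ far from $i$ are centred and $m$-dependent. The first two bounds follow from (6)–(8).

For the third, put $\Pi_j=\prod_{k\in I}hK_h(X_{i+k},X_{j+k})$ and $S=\sum_{j\ne i}\Pi_j$. Assumption 2.1 gives, uniformly in $x$ and $c$,
$$
\mathbb P\big(K_h(x,X)\ne0,\ |hK_h(x,X)-c|\le\epsilon\big)\le Ch\min(1,\epsilon^\theta). \tag{9}
$$
In particular,
$$
\mathbb E\big[|hK_h(x,X)|^{-\theta/2};\,K_h(x,X)\ne0\big]\le Ch. \tag{10}
$$

If $S\ne0$, then either the largest $j\neq i$ with $\Pi_j\ne0$ exceeds $i$, or the smallest is less than $i$. In the first case, $|S|\le\epsilon$ implies that for some $j>i$,
$$
\Pi_j\ne0,\qquad\Big|\Pi_j+\sum_{j'<j,\ j'\ne i}\Pi_{j'}\Big|\le\epsilon. \tag{11}
$$
Let $k^*=\max I$, and let $\Pi'_j$ be $\Pi_j$ without its factor $k^*$. The variable $X_{j+k^*}$ enters (11) only through that factor. By (9), the probability of (11) given all other observations is at most $Ch(\epsilon/|\Pi_j'|)^{\theta/2}\mathbf 1\{\Pi'_j\ne0\}$. Integrate out the remaining $X_{j+k}$ in decreasing order of $k$, using (10). This shows that (11) has probability at most $(Ch)^{|I|}\epsilon^{\theta/2}$.

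The second case is the same with time reversed. Summing over $j$ gives $\mathbb P(0<|S|\le\epsilon)\lesssim\lambda_I\epsilon^{\theta/2}$.

Now $S$ has the sign of $1+\xi_i$, and $|S|\lesssim\lambda_I|1+\xi_i|$. Hence $\mathbb P(0<1+\xi_i\le e^{-x})\lesssim\lambda_I^2e^{-\theta x/2}$ for $x\ge0$. Together with $\log(1+\xi_i)\le\xi_i$, this gives
$$
\|\log(1+\xi_i)\mathbf 1\{\xi_i>-1\}\|_{32}\lesssim\lambda_I .
$$
The first bound of the lemma with $k=192$ gives $\mathbb P(|\xi_i|>\frac12)\lesssim\lambda_I^{-96}$. The Cauchy–Schwarz inequality finishes the proof. ∎

A superscript $(t)$ means that $X_t$ has been replaced by an independent copy $X_t'$. Set $\Gamma_{it}=1$ if $|i-t|\le2m$. Otherwise set
$$
\Gamma_{it}=\frac1n+\sum_I\frac1{\lambda_I}\sum_{j:\,j\le t\le j+m}\Big(\mathbf 1\{Z_i\sim_IZ_j\}+\mathbf 1\{Z_i\sim_IZ_j^{(t)}\}\Big).
$$
If $|i-t|>2m$, the replacement leaves $Z_i$ and $\nu_i^I$ unchanged. In that case,
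$$
|\xi^I_i-\xi_i^{I,(t)}|\lesssim\Gamma_{it},\qquad\text{and}\qquad\Gamma_{it}\ge\lambda_I^{-1}\ \text{ whenever }\xi^I_i\ne\xi_i^{I,(t)}. \tag{12}
$$

Call a random variable *negligible* if its variance is $\lesssim n/\lambda^2$.

**Lemma B.2.** *Let $F_i$ and $y_i\ge0$ be functions of the sample, with $|F_i|\lesssim y_i$ and $\max_i\|y_i\|_8\lesssim1/\lambda$. Suppose that*
$$
|F_i-F_i^{(t)}|\lesssim\Gamma_{it}\,(y_i+y_i^{(t)})\qquad\text{for }|i-t|>2m. \tag{13}
$$
*Then $\sum_iF_i$ is negligible.*

*Proof.* Let $c_t=\sum_i\Gamma_{it}$ and $r_i=\sum_t\Gamma_{it}$. We first show that $\|c_t\|_3+\|r_i\|_2\lesssim1$.

For $c_t$, fix $I$ and $j$, and condition on $Z_j$ or $Z_j^{(t)}$. For $r_i$, fix $I$ and $t-j$, and condition on $Z_i$. In each case we obtain a sum of $m$-dependent indicators whose conditional mean is $\lesssim\lambda_I$, by (6). By (7), its $L^3$ norm is $\lesssim\lambda_I$. This proves the claim.

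Inequality (13) holds trivially for $|i-t|\le2m$ as well. The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) states that $\operatorname{Var}F\le\frac12\sum_t\mathbb E(F-F^{(t)})^2$. Since $\Gamma_{it}$ is unchanged when $X_t$ and $X'_t$ are exchanged,
$$
\operatorname{Var}\sum_iF_i\lesssim\mathbb E\sum_t\Big(\sum_i\Gamma_{it}y_i\Big)^2 .
$$
Two applications of the Cauchy–Schwarz inequality give
$$
\sum_t\Big(\sum_i\Gamma_{it}y_i\Big)^2\le\sum_{i,t}\Gamma_{it}c_ty_i^2\le\Big(\sum_tc_t^3\Big)^{1/2}\Big(\sum_ir_iy_i^4\Big)^{1/2}.
$$
The right side has expectation $\lesssim n\max_i\|y_i\|_8^2$. ∎

Define the canonical kernels
$$
\tilde W_I(z,z')=W_I(z,z')-Q_I(z'),\qquad\tilde U_I(z,z')=U_I(z,z')-Q_I(z)-Q_I(z')+1,
$$
$$
H_I(z,z')=\tilde W_I(z,z')+\tilde W_I(z',z)-\tilde U_I(z,z'),\qquad H=\sum_Ie_IH_I .
$$
Also put
$$
\phi(z)=\sum_Ie_I\{Q_I(z)-1\}=\{Q_{I_1}(z)-1\}\{q(z_m)-1\}.
$$
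The $\phi(Z_j)$ are martingale differences with variance $\Theta:=v\{(1+v)^m-1\}$. By (5) and (6),
$$
|\phi|\lesssim1,\qquad|H|\lesssim h^{-d},\qquad\sup_z\mathbb E|H(z,Z)|\lesssim1. \tag{14}
$$
The last two bounds also hold for $\tilde W_I$ and $\tilde U_I$.

**Proposition B.3.** *Let*
$$
M=\sum_{j=1}^n\phi(Z_j)+\frac1n\sum_{j-i>m}H(Z_i,Z_j).
$$
*Then $\|T-\mathbb ET-M\|^2\lesssim n/\lambda^2=h^{-d}/\lambda$.*

*Proof.* Fix a smooth, compactly supported function $L$ with $L(x)=\log(1+x)$ on $[-\frac12,\frac12]$.

*Step 1: smoothing the logarithm.* Let $b_i$ be the $i$th summand of (4) minus $\sum_Ie_IL(\xi_i^I)$. Put $y_i=\sum_I\lambda_I^2\zeta(\xi_i^I)^2$. Then $|b_i|\le C\sum_I\zeta(\xi_i^I)$, and $y_i$ is either zero or at least one. By Lemma B.1,
$$
|b_i|\le Cy_i^{1/2}\le Cy_i,\qquad\|y_i\|_8\lesssim\lambda^{-2}. \tag{15}
$$
We check (13) in two cases.

First suppose that some $\xi_i^I$ changes, and that its old or new value lies outside $[-\frac12,\frac12]$. Then $y_i+y_i^{(t)}\ge\lambda_I^2$. By (12) and (15),
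$$
|b_i|+|b_i^{(t)}|\le C(y_i+y_i^{(t)})^{1/2}\le C\lambda_I^{-1}(y_i+y_i^{(t)})\le C\Gamma_{it}(y_i+y_i^{(t)}).
$$

Otherwise, every $\xi_i^I$ that changes stays in $[-\frac12,\frac12]$, so the indicator in (4) is unchanged. If the indicator is one, $b_i$ is unchanged. If it is zero, then $b_i=-\sum_Ie_IL(\xi_i^I)$ changes by $\lesssim\Gamma_{it}$, while $y_i\ge1$. Thus (13) holds, and $\sum_ib_i$ is negligible.

*Step 2: Taylor expansion.* Fix $I$. The function $\varrho(x)=L(x)-x+x^2/2$ satisfies $|\varrho(x)|+|\varrho'(x)|\le Cx^2$ on $\mathbb R$. We have
$$
L(\xi_i)=\eta_i-\tfrac12\eta_i^2+F_i,\qquad F_i=\varrho(\xi_i)+\nu_i-\tfrac12\nu_i^2-\nu_i\eta_i .
$$
By (8), (12) and the mean value theorem, Lemma B.2 applies with $y_i=\xi_i^2+1/\lambda$. So $\sum_iF_i$ is negligible.

*Step 3: overlapping windows.* Write $\eta_i^2=\pi_i+\pi_i'$, where $\pi_i$ collects the products $A_{ij}A_{ik}$ with $i,j,k$ pairwise far. Every product in $\pi_i'$ has $|j-k|\le m$. Hence (8) gives $|\pi'_i|\lesssim\lambda^{-1}\sum_{j\ne i}|A_{ij}|$.

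If $|i-t|>2m$, replacing $X_t$ affects $O(d^2)$ of these products. In each of them, before and after the replacement, one factor is $\lesssim\Gamma_{it}$ and the other is $\lesssim1/\lambda$. Lemma B.2 with $y_i=\lambda^{-1}(1+\sum_{j\ne i}|A_{ij}|)$ shows that $\sum_i\pi_i'$ is negligible.

*Step 4: projection.* The function
$$
\{W_I(z,z')-1\}\{W_I(z,z'')-1\}-\tilde U_I(z',z'')
$$
is canonical in $(z,z',z'')$, with squared norm $\lesssim h^{-2d}$. By Lemma D.1, its contribution to $\sum_i\pi_i$ has variance $\lesssim n^{-1}h^{-2d}=n/\lambda^2$. Up to this negligible term,
$$
\sum_i\big(\eta_i-\tfrac12\pi_i\big)=\sum_j\frac{n_j}{n-1}\{Q_I(Z_j)-1\}+\sum_{|j-k|>m}\Big\{\frac{\tilde W_I(Z_j,Z_k)}{n-1}-\frac{n_{jk}\,\tilde U_I(Z_j,Z_k)}{2(n-1)^2}\Big\}.
$$
Here $n_j$ counts the indices far from $j$, and $n_{jk}$ counts those far from both $j$ and $k$. Both equal $n+O(d)$.

Replace the three coefficients by $1$, $1/n$ and $1/(2n)$. By $m$-dependence and Lemma D.1, the error has variance $\lesssim n^{-1}+n^{-2}h^{-d}\lesssim n/\lambda^2$. Summing over $I$ with signs $e_I$ gives $M$, which has mean zero. ∎

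## Appendix C. Limiting Distribution and Proofs

We use Bernstein's blocking method to turn $M$ into a $U$-statistic of independent variables. Put
$$
\ell=\lceil h^{-d}\rceil,\qquad r=\lfloor n/(\ell+m)\rfloor .
$$
Then $\ell\ge m$, $\lambda/8\le r\le\lambda$ and $n/4\le r\ell\le n$. Moreover,
$$
\frac{n-r\ell}{n}+\frac1r\lesssim\delta^2. \tag{16}
$$
Cut the first $r(\ell+m)$ observations into i.i.d. blocks $Y_1,\dots,Y_r$ of length $\ell+m$. Each block contains $\ell$ complete windows. For blocks $Y,Y'$ with windows $Z_i,Z'_j$, set
$$
\psi(Y)=\sum_{i=1}^\ell\phi(Z_i),\qquad G(Y,Y')=\frac1n\sum_{i,j=1}^\ell H(Z_i,Z'_j).
$$
Define
$$
F=\sum_{b=1}^r\psi(Y_b)+\sum_{b<c}G(Y_b,Y_c),\qquad\sigma^2=\operatorname{Var}F=r\ell\,\Theta+\binom r2\|G\|^2. \tag{17}
$$

**Lemma C.1.** *We have $h^{-d}\lesssim n^2\ell^{-2}\|G\|^2$. If $m^3\varepsilon_h\le1$, then*
$$
n^2\ell^{-2}\|G\|^2=V_dh^{-d}\{1+O(m^3\varepsilon_h)\}.
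$$

*Proof.* Let $w^*(x,y)=w(y,x)$. For $x\in[5h,1-5h]$ and $|x-y|\le4h$, both $hp(x)w(x,y)$ and $hp(x)w^*(x,y)$ equal $K((x-y)/h)+O(\varepsilon_h)$. Likewise, $hp(x)w_2(x,y)=(K*K)((x-y)/h)+O(\varepsilon_h)$. Bounding the contribution of the remaining $x$ by (5), we obtain
$$
h\big(\|w\|^2,\ \langle w,w^*\rangle,\ \langle w,w_2\rangle,\ \|w_2\|^2\big)=(\kappa,\kappa,\tau_2,\tau_1)+O(\varepsilon_h). \tag{18}
$$
Let $\tilde w$ and $\tilde w_2$ be $w$ and $w_2$ centred in both arguments. They differ from $w$ and $w_2$ by bounded functions, so (18) holds for them too.

The Fourier transform of $K$ is real and has modulus less than one away from the origin. Plancherel's identity therefore gives $0\le\tau_1,\tau_2<\kappa$. In particular, $V_d\ge4(1-\tau_2/\kappa)\kappa^d$.

Let $H^\circ$ be $H$ centred in each of its $2d$ scalar arguments. This removes $H_{I_1}$, $H_{I_2}$ and all terms $Q_I$, leaving
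$$
H^\circ=\tilde w^{\otimes d}+(\tilde w^*)^{\otimes d}-\tilde w_2^{\otimes d}.
$$
Consequently,
$$
\|H^\circ\|^2=2\|\tilde w\|^{2d}+2\langle\tilde w,\tilde w^*\rangle^d-4\langle\tilde w,\tilde w_2\rangle^d+\|\tilde w_2\|^{2d}. \tag{19}
$$
The variable $H^\circ(Z_i,Z_j')$ is orthogonal to $(H-H^\circ)(Z_i,Z'_j)$. It is also orthogonal to any function of $(Z_k,Z'_l)$ with $(k,l)\ne(i,j)$, because such a function omits one of its scalar arguments. Furthermore, $H-H^\circ$ is canonical, so its terms are uncorrelated unless $|i-k|\le m$ and $|j-l|\le m$. Hence
$$
0\le n^2\ell^{-2}\|G\|^2-\|H^\circ\|^2\le(2m+1)^2\|H-H^\circ\|^2. \tag{20}
$$

Fix $\vartheta\in(\tau_2/\kappa,1)$. For small $h$, (18) gives $|\langle\tilde w,\tilde w_2\rangle|\le\vartheta\min(\|\tilde w\|^2,\langle\tilde w,\tilde w^*\rangle)$. By (19), $\|H^\circ\|^2\ge2(1-\vartheta)\{\kappa/(2h)\}^d$. This proves the first claim.

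Now let $m^3\varepsilon_h\le1$, and put $H^\dagger=w^{\otimes d}+(w^*)^{\otimes d}-w_2^{\otimes d}$. Formula (19) holds for $H^\dagger$ with the tildes removed. By (18), both $\|H^\circ\|^2$ and $\|H^\dagger\|^2$ equal $h^{-d}\{V_d+O(d\varepsilon_h\kappa^d)\}$.

The kernel $H_{I_0}$ is an orthogonal projection of $H^\dagger$, and $H^\circ$ is an orthogonal projection of $H_{I_0}$. So
$$
\|H_{I_0}-H^\circ\|^2\le\|H^\dagger\|^2-\|H^\circ\|^2\le Cd\varepsilon_h(\kappa/h)^d .
$$
For $I=I_1,I_2$, (18) gives $\|H_I\|^2\le C(\kappa/h)^{|I|}\le Ch(\kappa/h)^d$. Substituting into (20) proves the second claim. ∎

*Proof of Theorem 3.1(a) and (b).* By (17) and Lemma C.1,
$$
n\Theta+h^{-d}\lesssim\sigma^2. \tag{21}
$$
The difference $M-F$ consists of $n-r\ell$ terms $\phi(Z_j)$ and at most $n(n-r\ell)+r\ell^2$ terms $H(Z_i,Z_j)/n$. By (14), (16) and Lemma D.1, $\|M-F\|^2\lesssim\delta^2(n\Theta+h^{-d})$. With Proposition B.3, this gives
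$$
\|T-\mathbb ET-M\|+\|M-F\|\lesssim\delta\sigma. \tag{22}
$$
For large $C_*$, the left side is at most $\sigma/2$. Thus $0<\operatorname{Var}T<\infty$, and
$$
\Big|\frac{\operatorname{Var}T}{\sigma^2}-1\Big|\lesssim\delta,\qquad\Big\|\frac{T-\mathbb ET}{(\operatorname{Var}T)^{1/2}}-\frac F\sigma\Big\|\lesssim\delta. \tag{23}
$$
Part (b) follows from (16), (17), (23) and Lemma C.1.

For (a), we bound the three quantities in Lemma D.2. First, (7), (14) and (21) give
$$
r\,\mathbb E\psi^4\lesssim r\ell^2\Theta^2+r\ell\Theta\le\sigma^4/r+\sigma^2\lesssim\delta^2\sigma^4 .
$$

Second, (7) and (14) give $\mathbb E\{\sum_{j\le\ell}H(z,Z_j')\}^4\lesssim\ell^4$, uniformly in $z$. Apply (7) to the sum over $i$ conditionally on $Y'$, and then Jensen's inequality. This yields $\mathbb EG^4\lesssim\ell^6/n^4$, so
$$
r^3\,\mathbb EG^4\lesssim\ell^2/r\lesssim\delta^2\sigma^4 .
$$

Third, Schur's test and (14) show that the symmetric integral operator $H$ has $\|H\|_{\rm op}\lesssim1$. On centred functions of a window, the map $\Sigma f=\sum_{i\le\ell}f(Z_i)$ has squared norm at most $(2m+1)\ell$. As an operator, $G=n^{-1}\Sigma H\Sigma^*$. Therefore
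$$
r\|G\|_{\rm op}\lesssim r\ell/n\le1\lesssim\delta\sigma .
$$
Lemma D.2 gives $d_W(F/\sigma,N(0,1))\lesssim\delta$. Together with (23), this proves (a). ∎

*Proof of Theorem 3.1(c).* Averaging over reorderings is the orthogonal projection $\mathcal P$ onto symmetric functions of the sample. By (22) and (23), it suffices to show that $\|\mathcal PM\|\lesssim\delta\sigma$. We use the Hoeffding decomposition with respect to the individual observations.

Let $H'$ be the sum of the components of $H(z,z')$ that involve exactly one coordinate $z_k$ and one coordinate $z'_l$.

- If $k=l$, the component of $H_I$ is $\tilde w+\tilde w^*-\tilde w_2$ when $k\in I$, and zero otherwise. These cancel in $H$, because $\sum_{I\ni k}e_I=0$.
- If $k\ne l$, the conditional expectations of $W_I$ and $U_I$ given $(z_k,z'_l)$ are products of at most two values of $q$. The component is therefore bounded.

Hence $|H'|\le Cd^2$. By Lemma D.1, $M'=n^{-1}\sum_{j-i>m}H'(Z_i,Z_j)$ satisfies $\|M'\|\lesssim1\lesssim\delta\sigma$.

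Every nonzero component of $M-M'$ is indexed by a set of at most $2d$ observations, two of which are within distance $m$ in time. Call this family of sets $\mathcal F$. Among the subsets of $\{1,\dots,N\}$ of any given size, the fraction in $\mathcal F$ is at most $\binom{2d}2\,2m/(N-1)$.

If $\Xi$ is symmetric, its Hoeffding components $\Xi_S$ have equal norms for sets $S$ of equal size. Thus $\sum_{S\in\mathcal F}\|\Xi_S\|^2\lesssim\|\Xi\|^2/n$. By the Cauchy–Schwarz inequality,
$$
|\mathbb E\,\Xi(M-M')|\lesssim n^{-1/2}\|\Xi\|\,\|M-M'\| .
$$
Taking $\Xi=\mathcal P(M-M')$ gives $\|\mathcal P(M-M')\|\lesssim n^{-1/2}\sigma\le\delta\sigma$. ∎

*Proof of Theorem 3.1(d).* By (15), $|\mathbb Eb_i|\lesssim\lambda^{-2}$. By (8), $\mathbb E|L(\xi_i)-L(\eta_i)|\lesssim1/n$. On $\mathbb R$ we have $L(x)=x-x^2/2+x^3/3+O(x^4)$. Also $\mathbb E\eta_i=0$, and $\mathbb E\eta_i^4\lesssim\lambda^{-2}$ by Lemma B.1.

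A product $A_{ij}A_{ik}A_{il}$ in $\eta_i^3$ has mean zero unless $k$ and $l$ are within $2m$ of $j$. Hence (6) and (8) give $|\mathbb E\eta_i^3|\lesssim\lambda^{-2}$.

In $\mathbb E\eta_i^2$, each diagonal term equals $(a^{|I|}-1)/(n-1)^2$. An off-diagonal term equals $\mathbb E\tilde U_I(Z_j,Z_k)/(n-1)^2$. This vanishes if $j$ and $k$ are far, and otherwise is $\lesssim n^{-2}$ in absolute value by (5) and (6). So $|\mathbb E\eta_i^2-(a^{|I|}-1)/n|\lesssim1/n$.

Summing over $i$ and $I$,
$$
\Big|\mathbb ET+\tfrac12\sum_Ie_I(a^{|I|}-1)\Big|\lesssim1+n\lambda^{-2}.
$$
The sum over $I$ equals $(a^m-1)(a-1)$. ∎

*Proof of Corollary 3.2.* The conditions give $\Delta\to0$ and $m^3\varepsilon_h\to0$. Since $p/\bar p=1+O(h)$, we have $q=q_0+O(h)$ uniformly.

Now $q_0=1$ on $(2h,1-2h)$, and $q_0(hs)=q_0(1-hs)=\chi(s)$ for $0\le s\le2$. Thus
$$
v_0:=\mathbb E\{q_0(X)-1\}^2=h\gamma_p+O(h^2),\qquad \sqrt v=\sqrt{v_0}+O(h).
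$$
Since $\gamma_p>0$ by Lemma 2.1, $v\sim h\gamma_p$. As $mv\to0$, it follows that $\Theta\sim mh^2\gamma_p^2$.

The estimator $\hat v$ has mean $v_0$ and variance $O(h/N)$, and $Nh\to\infty$. Hence $\hat s_n/s_n\to1$ in probability. All claims now follow from Theorem 3.1(a)–(c) and Slutsky's theorem. ∎

**Remark C.2.** Assumption 2.1(b) was used only to bound the terms $b_i$. Without it, Theorem 3.1 holds for $\tilde{\mathfrak E}=n^{-1}\sum_{i,I}e_IL(\xi_i^I)$. Bernstein's inequality, applied given $Z_i$ to each residue class in $\eta_i$, gives
$$
\mathbb P(\hat{\mathfrak E}\ne\tilde{\mathfrak E})\le6nd\exp(-\lambda/C^d).
$$
So if $\Delta\to0$ and $\lambda\ge3C^d\log n$, the estimator $\hat{\mathfrak E}$ is still asymptotically normal when standardised by the mean and variance of $\tilde{\mathfrak E}$.

## Appendix D. Lemmas for $U$-statistics

**Lemma D.1.** *Let $g$ be a canonical function of $k\in\{2,3\}$ windows. Let $\mathcal S$ be a set of $k$-tuples of pairwise far indices, and let $|c_{\mathbf i}|\le1$. Then*
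$$
\mathbb E\Big\{\sum_{\mathbf i\in\mathcal S}c_{\mathbf i}\,g(Z_{i_1},\dots,Z_{i_k})\Big\}^2\le Cd^k|\mathcal S|\,\|g\|^2 .
$$

*Proof.* We use the counting argument of Hong and White (2005) and Li et al. (2024, Appendix E). Suppose one tuple contains an index far from every index of another. The corresponding window is independent of all other windows in the product of the two terms, so that product has mean zero. Each term is therefore correlated with at most $\{k(2m+1)\}^k$ terms. Each covariance is at most $\|g\|^2$ in absolute value. ∎

The next lemma is a quantitative form of Hall's (1984) criterion, with a linear term included. Related bounds are given by Döbler and Peccati (2019). We give a direct proof by Stein's method, in the manner of Chatterjee (2008).

**Lemma D.2.** *Let $Y_1,\dots,Y_r$ be i.i.d. with $r\ge2$. Let $\psi$ be centred, and let $G$ be symmetric and canonical. If $F=\sum_b\psi(Y_b)+\sum_{b<c}G(Y_b,Y_c)$ has variance $\sigma^2>0$, then*
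$$
d_W(F/\sigma,N(0,1))\le C\Big\{\frac{r\|G\|_{\rm op}}\sigma+\frac{(r\,\mathbb E\psi^4+r^3\,\mathbb EG^4)^{1/2}}{\sigma^2}\Big\},
$$
*where $C$ is an absolute constant.*

*Proof.* By scaling, take $\sigma=1$. Then $r\|\psi\|^2\le1$ and $r^2\|G\|^2\le4$. Put $\mu=r\,\mathbb E\psi^4+r^3\,\mathbb EG^4$. Write $\psi_b=\psi(Y_b)$ and $G_{bc}=G(Y_b,Y_c)$, and let
$$
B_b=\psi_b+\tfrac12\sum_{c\ne b}G_{bc},\qquad D_b=\psi_b+\sum_{c\ne b}G_{bc},\qquad \Lambda=\sum_bB_bD_b .
$$
Then $F=\sum_bB_b$ and $\mathbb E\Lambda=1$. The variable $F-D_b$ does not involve $Y_b$, and $B_b$ has mean zero given the other $Y_c$. Hence
$$
\mathbb E\,Ff(F)=\sum_b\mathbb E\,B_b\{f(F)-f(F-D_b)\}.
$$
Stein's bound (Chen, Goldstein and Shao, 2011, Lemma 2.4) gives $d_W(F,N(0,1))\le\sup|\mathbb E\{f'(F)-Ff(F)\}|$, where the supremum is over $f$ with $|f'|\le1$ and $|f''|\le2$. By Taylor's formula,
$$
d_W(F,N(0,1))\le(\operatorname{Var}\Lambda)^{1/2}+\sum_b\mathbb E|B_b|D_b^2 .
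$$
We have $\sum_b\mathbb EB_b^2\le1$. Conditioning on $Y_b$ gives $\sum_b\mathbb ED_b^4\le C\mu$. So the last sum is at most $C\mu^{1/2}$.

It remains to bound the variance of
$$
\Lambda=\sum_b\psi_b^2+\tfrac32\sum_{b\ne c}\psi_bG_{bc}+\tfrac12\sum_{b\ne c}G_{bc}^2+\tfrac12\sum_{b,c,c'\text{ distinct}}G_{bc}G_{bc'} .
$$
The first and third sums have variance at most $C\mu$.

The second sum equals $(r-1)\sum_c(G\psi)(Y_c)$ plus a canonical sum of order two. Its variance is at most
$$
r^3\|G\|_{\rm op}^2\|\psi\|^2+2r^2\,\mathbb E\psi_1^2G_{12}^2\le r^2\|G\|_{\rm op}^2+\mu .
$$

Let $G^{[2]}$ be the kernel of the operator square of $G$. The fourth sum equals $(r-2)\sum_{c\ne c'}G^{[2]}(Y_c,Y_{c'})$ plus a canonical sum of order three. Since $\|G^{[2]}\|\le\|G\|_{\rm op}\|G\|$, its variance is at most
$$
2r^4\|G\|_{\rm op}^2\|G\|^2+6r^3\,\mathbb EG^4\le8r^2\|G\|_{\rm op}^2+6\mu .
$$
Thus $\operatorname{Var}\Lambda\le C(r^2\|G\|_{\rm op}^2+\mu)$, which proves the lemma. ∎
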